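# Local Minimizers, Kinks and the Gauss–Newton–Secant Method in Nondifferentiable Least Squares with Random Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study least squares fitting of models that are sums of a smooth function and signed absolute values of smooth functions, such as broken lines and ReLU networks with one hidden layer. The number $p$ of unknowns is fixed and the number $m$ of independent observations tends to infinity. We assume a correctly specified model with nonsingular Gauss–Newton matrix $H$, a bounded design density transversal to the kinks, and centered noise with a bounded density and an exponential moment. After an event of vanishing probability is discarded, the mean number of local minimizers near the true parameter tends to $\det(I+H^{-1}K)$, where $K$ is an explicit matrix. The number of kinks through the best of these minimizers has a limit law. The residual is differentiable at that point with limiting probability at most $1/\det(I+H^{-1}K)$, which can be exponentially small in $p$. Nevertheless, with high probability the Gauss–Newton–Secant method, started in a ball independent of $m$, comes within $O(\log m/m)$ of that point in $O(\log\log m)$ iterations. For piecewise affine models, the point is then found exactly in $O(m\log\log m)$ operations.

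**Keywords:** nonlinear least squares problem; nondifferentiable operator; divided differences; nonzero residual; local minimizers; Kac–Rice formula

**MSC:** 65K05; 62J02; 60G55

## 1. Introduction

Many regression models have corners. The usual examples are broken lines with unknown break points and networks of ReLU units. Fitting such a model to $m$ observations leads to the problem

$$\min_x f(x)=\tfrac12\|R(x)\|^2,\qquad R=F+G:\mathbb R^p\to\mathbb R^m, \tag{1}$$

where $F$ is smooth and $G$ is not. The Gauss–Newton–Secant method [1,2], which extends a method for equations [3], is designed for this splitting:

$$x_{n+1}=x_n-(A_n^TA_n)^{-1}A_n^TR(x_n),\qquad A_n=F'(x_n)+G(x_n,x_{n-1}). \tag{2}$$

Here $G(\cdot,\cdot)$ is a first-order divided difference.

Argyros, Shakhno, Iakymchuk, Yarmola and Argyros [1] prove local convergence of (2) under generalized Lipschitz conditions on the divided difference. Together with the identity $G(x,x^*)(x-x^*)=G(x)-G(x^*)$, those conditions make $G$ differentiable at the solution $x^*$. The theory therefore allows kinks only if the solution avoids them. Since the kinks form a null set, one might expect this to be the typical case. We determine how often it happens, and what the method achieves whether or not it does.

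Let us consider the regression model

$$g(x,a)=\varphi_0(x,a)+\sum_{j=1}^J s_j|\varphi_j(x,a)|,\qquad y_i=g(x^\circ,a_i)+\varepsilon_i, \tag{3}$$

with $\varphi_j\in C^\infty(\mathbb R^p\times\mathbb R^d)$, signs $s_j=\pm1$, random design points $a_i$ and noise $\varepsilon_i$. Then $F_i(x)=\varphi_0(x,a_i)-y_i$ and $G_i(x)=\sum_j s_j|\varphi_j(x,a_i)|$. Let $x^*$ minimize $f$ over a small fixed ball about $x^\circ$. Under conditions (A1)–(A3) of Section 2, with $p$ fixed and $m\to\infty$, we prove the following.

- With high probability, method (2) comes within $O(\log m/m)$ of $x^*$ in $O(\log\log m)$ iterations from any starting points in the ball. Neither the noise nor the jumps of $G'$ need be small (Theorem 1).
- The local minimizers in the ball form a cluster of diameter $O_P(1/m)$. Outside an event of vanishing probability, their mean number tends to $\det(I+H^{-1}K)$, with $K$ given by (4) (Theorem 2).
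- The number of kinks through $x^*$ has a limit law, which gives mass at most $1/\det(I+H^{-1}K)$ to zero (Theorem 3).

For the single ReLU unit of Example 2, with noise level $\sigma$, the determinant is at least $(1+\sigma/\pi)^{p-1}$. So the hypotheses of [1] hold at $x^*$ with a limiting probability that is exponentially small in $p$.

Fast local methods at a kink are known for semismooth equations [4] and for objectives of max type [5,6]. Our $f$ is in general not of max type, because noise makes some of its kinks concave. Hudson [7] recognized that the best break point of a broken line may coincide with a design point. Asymptotic normality [8] and convergence results for first-order methods [9] describe such problems at the scale $m^{-1/2}$, where the whole cluster looks like one point.

For smooth losses, a nondegenerate population minimizer gives rise to exactly one empirical minimizer [10]. Theorem 2 shows that this fails in the presence of kinks. Exponentially many minimizers for a single neuron were known for specially constructed data [11]. Exact fitting of ReLU networks by enumeration takes a power of $m$ whose exponent grows with the dimension [12], and in the worst case this is unavoidable under the exponential time hypothesis [13]. Corollary 1 gives nearly linear time for the random data considered here.

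We borrow several ideas. We count by the Kac–Rice method [14], applied to smooth empirical risks in [15]. A sum over active sets is the basis of the distribution theory of regression quantiles [16], where the objective is convex. The successive square roots in Theorem 1 have a precedent in multistep M-estimators of location [17]. Merging the observations whose signs are settled is taken from [18]. To our knowledge, the determinant formula and the limit law are new.

Section 2 analyzes the method, and Section 3 the local minimizers. Section 4 gives examples, and Section 5 concludes.

## 2. Local Convergence Analysis

We write $\ell=(\log m)/m$ and take $m$ large. The positive constants $C,c$ do not depend on $m$ and may change from line to line. The following conditions are assumed throughout.

**(A1)** The $a_i$ are independent, with a bounded Borel density $w$ that vanishes outside a compact set $\mathcal A$. For each $a\in\mathcal A$, the gradients $\nabla_a\varphi_j(x^\circ,a)$, over those $j\ge1$ with $\varphi_j(x^\circ,a)=0$, are linearly independent. For $j\ge1$, the density $w$ is continuous at almost every point, in surface measure, of $\{\varphi_j(x^\circ,\cdot)=0\}$.

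**(A2)** The $\varepsilon_i$ are independent of each other and of the design. They have a common bounded density $q$, mean zero and variance $\sigma^2$, and $\mathbb E e^{c|\varepsilon_1|}<\infty$ for some $c>0$.

**(A3)** The matrix $H=\mathbb E[\nabla_xg(x^\circ,a_1)\nabla_xg(x^\circ,a_1)^T]$ is positive definite.

For a submersion $\Phi$, let $\delta_0(\Phi(\omega))\,d\omega$ denote surface measure on $\{\Phi=0\}$ divided by $\det(\Phi'\Phi'^T)^{1/2}$. Define

$$\mu_j(da)=\delta_0(\varphi_j(x^\circ,a))\,w(a)\,da,\qquad K=\mathbb E|\varepsilon_1|\sum_{j=1}^J\int\nabla_x\varphi_j(x^\circ,a)\nabla_x\varphi_j(x^\circ,a)^T\mu_j(da). \tag{4}$$

By (A1), compactness and the implicit function theorem, there is a closed ball $\Omega_0$ about $x^\circ$, of radius at most $1/2$, with the following property. For $x\in\Omega_0$, any set of indices $j\ge1$ and small levels $h_j$, the measure $\delta_0((\varphi_j(x,a)-h_j)_j)\,w(a)\,da$ is defined and has mass at most $C$. Hence a given $|\varphi_j(x,a_i)|$ is at most $\delta$ with probability $O(\delta)$, and two of them are with probability $O(\delta^2)$. Dominated convergence also gives

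$$\delta_0(\varphi_j(x,a)-h)\,w(a)\,da\to\mu_j\quad\text{weakly as }(x,h)\to(x^\circ,0). \tag{5}$$

Let $\Omega\subset\Omega_0$ be the open ball about $x^\circ$ of a sufficiently small fixed radius $r$. Let $x^*$ be a minimizer of $f$ over $\overline\Omega$.

**Definition 1.** Put $\varphi_{ij}=\varphi_j(\cdot,a_i)$ and $b_{ij}=\nabla\varphi_{ij}$. For $j\ge1$, a point $x$ *lies on the kink* $(i,j)$ if $\varphi_{ij}(x)=0$. An array $t=(t_{ij})$ with entries in $[-1,1]$ is *admissible* at $x$ if $t_{ij}=\operatorname{sign}\varphi_{ij}(x)$ whenever $\varphi_{ij}(x)\neq0$. Put

$$G_i^t=\sum_j s_jt_{ij}\varphi_{ij},\qquad R^t=F+G^t,\qquad f^t=\tfrac12\|R^t\|^2.$$

The point $x$ is *stationary* if $\nabla f^t(x)=0$ for some $t$ admissible at $x$.

Local minimizers of $f$ are stationary, by Clarke's calculus [19].

**Definition 2.** Let $L$ bound all $\|\nabla_x\varphi_j\|$ on $\Omega_0\times\mathcal A$, and put

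$$T(x,\delta)=\{i:\min_{j\ge1}|\varphi_{ij}(x)|\le L\delta\}.$$

Consider the matrices $F'(z)+(G^t)'(z')$, where $z,z'\in\Omega_0$ are within $\delta$ of $x$ and $t$ is admissible at $z'$. Let $\mathcal V(x,\delta)$ consist of all matrices each of whose columns is a convex combination of the corresponding columns of these.

For $i\notin T(x,\delta)$, no $\varphi_{ij}$ with $j\ge 1$ changes sign within distance $\delta$ of $x$. Writing $V_i$ for the rows of $V$, we obtain

$$\sum_i\|V_i-V_i'\|\le C(m\delta+|T(x,\delta)|),\qquad V,V'\in\mathcal V(x,\delta). \tag{6}$$

Integration along a segment gives $R(x')-R(x)=\bar V(x'-x)$ with $\bar V\in\mathcal V(x,\|x'-x\|)$. The symbol $\bar V$ always denotes such a mean.

**Lemma 1.** *Fix $x\in\Omega_0$ and $1\le\lambda\le\rho\le4m$. Outside an event of probability at most $C\rho^pe^{-\lambda}$,*

$$\sum_{i\in T(x,\rho/m)}(1+|\varepsilon_i|)\le C\rho,\qquad \|(V-V')^T\varepsilon\|\le C\sqrt{\rho\lambda}\quad\text{for all }V,V'\in\mathcal V(x,\rho/m).$$

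*The same holds for any fixed subsample.*

**Proof.** Put $\delta=\rho/m$. An index lies in $T(x,\delta)$ with probability at most $C\delta$. The first sum $X$ therefore satisfies $\mathbb Ee^{cX}\le(1+C\delta)^m\le e^{C\rho}$, and Markov's inequality gives the first bound.

Take a $1/m$-net of $\{z\in\Omega_0:\|z-x\|\le\delta\}$ with at most $C\rho^p$ points. The same argument gives $\sum_i|\varepsilon_i|\le Cm$ and, at each net point $z$, $\sum_{T(z,1/m)}|\varepsilon_i|\le C\lambda$. Each of these bounds fails with probability at most $e^{-\lambda}$.

Almost surely $G$ is differentiable at $x$ and at the net points. The entries $D_i$ of a column of $G'(z)-G'(x)$ are independent and bounded, and $\mathbb ED_i^2\le C\delta$. By (A2),

$$\mathbb E\exp\Big(\theta\sum_i\varepsilon_iD_i\Big)\le e^{C\theta^2\rho}\qquad\text{for }|\theta|\le c.$$

Taking $\theta=\pm c\sqrt{\lambda/\rho}$ gives $|\sum\varepsilon_iD_i|\le C\sqrt{\rho\lambda}$, except with probability $2e^{-\lambda}$.

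If $\|z'-z\|\le1/m$ and $t$ is admissible at $z'$, replacing $G'(z)$ by $(G^t)'(z')$ changes this sum by at most $C\lambda$. The same estimates apply to $F'$, and they pass to convex combinations. □

Let $v_i$ and $M_i$ be the gradient and Hessian of $R_i^t$ at $x^\circ$, for $t_{ij}=\operatorname{sign}\varphi_{ij}(x^\circ)$. Consider the inequalities

$$\sum_{i\in T(x,\delta)}(1+|\varepsilon_i|)\le C_1m\delta,\qquad\Big\|\sum_i\varepsilon_i(V_i-V_i')\Big\|\le C_1m\sqrt{\ell\delta} \tag{7}$$

for all $x\in\Omega_0$, $\ell\le\delta\le1$ and $V,V'\in\mathcal V(x,\delta)$, together with

$$\begin{gathered}\Big\|\sum_i(v_iv_i^T-H)\Big\|+\Big\|\sum_i\varepsilon_iv_i\Big\|+\Big\|\sum_i\varepsilon_iM_i\Big\|\le C_1m\sqrt\ell,\\ \sum_i|\varepsilon_i|\le C_1m,\qquad\max_i|\varepsilon_i|\le C_1\log m.\end{gathered} \tag{8}$$

Let $\mathcal E_m$ be the event that each of the two half-samples $i\le m/2$ and $i>m/2$ satisfies (7) and (8).

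For large $C_1$ we have $\mathbb P(\mathcal E_m)=1-O(m^{-p-1})$. For (8), use Bernstein's inequality. For (7), apply Lemma 1 with $\lambda=(3p+2)\log m$, with $x$ in a $1/m$-net of $\Omega_0$, and with $\rho$ a power of two.

Replacing at most $p$ design points by arbitrary points of $\mathcal A$ changes the left sides by $O(\log m)$. We enlarge $C_1$ so that *the probability bound also holds when up to $p$ design points are prescribed*.

On $\mathcal E_m$, inequalities (6)–(8) give, for $\ell\le\delta\le1$,

$$\|V^TV'-mH\|\le Cm(\delta+\sqrt\ell),\qquad\|V^T\varepsilon\|\le Cm\sqrt\ell,\qquad V,V'\in\mathcal V(x^\circ,\delta). \tag{9}$$

If $\|x-x^\circ\|=O(\sqrt\ell)$, then $R_i(x)=-\varepsilon_i+O(\sqrt\ell)$, and so

$$\|(V-V')^TR(x)\|\le Cm\sqrt{\ell\delta},\qquad V,V'\in\mathcal V(x,\delta). \tag{10}$$

**Lemma 2.** *On $\mathcal E_m$ the following hold.*

*(a) Every minimizer of $f$ over $\overline\Omega$ is stationary, and every stationary point in $\overline\Omega$ is within $C\sqrt\ell$ of $x^\circ$.*

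*(b) Any two such stationary points are within $C\ell$ of each other.*

*(c) If $x$ is such a point and $t$ is admissible at $x$, then $\nabla^2f^t=m(H+O(\sqrt\ell))$ within distance $\sqrt\ell$ of $x$.*

**Proof.** Write $R(x)=\bar V(x-x^\circ)-\varepsilon$. For small $r$, (9) gives

$$f(x)-f(x^\circ)\ge cm\|x-x^\circ\|^2-Cm\sqrt\ell\,\|x-x^\circ\|.$$

So minimizers over $\overline\Omega$ are interior, hence stationary. At a stationary point, with $V=(R^t)'(x)$, we have $V^T\bar V(x-x^\circ)=V^T\varepsilon$. Now (9) proves (a).

For stationary points $x,x'$ with corresponding matrices $V,V'$,

$$V'^T\bar V(x'-x)=-(V'-V)^TR(x).$$

If $\delta=\|x'-x\|\ge\ell$, then (9) and (10) give $\delta\le C\sqrt{\ell\delta}$. This proves (b).

For (c), take $\delta=C\sqrt\ell$. If $i\notin T(x^\circ,\delta)$, observation $i$ contributes $v_iv_i^T-\varepsilon_iM_i+O(\delta(1+|\varepsilon_i|))$ to the Hessian. Otherwise it contributes $O(1+|\varepsilon_i|)$. Sum over $i$ and use (7) and (8). □

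In (2) we use the coordinatewise divided difference. Its $l$th column is the difference quotient of $G$ along an edge, in direction $l$, of the box spanned by $x_n$ and $x_{n-1}$. A one-sided derivative is used if that edge has length zero.

**Theorem 1.** *Assume (A1)–(A3), and let $r$ be small. There is a constant $C_2\ge1$ such that the following holds with probability $1-O(m^{-p-1})$. For all $x_0,x_{-1}\in\Omega$, method (2) is well defined, and*

$$\|x_{n+1}-x^*\|\le C_2\max\{\Delta_n^2,\sqrt{\ell\Delta_n}\},\qquad\Delta_n=\max\{\|x_n-x^*\|,\|x_{n-1}-x^*\|,\ell\}. \tag{11}$$

*Moreover, $\|x_n-x^*\|\le2C_2^2(\log m)/m$ for every $n\ge4\lceil\log_2\log_2m\rceil$.*

**Proof.** We work on $\mathcal E_m$ and suppose that $\Delta_n\le2r$. The box spanned by $x_n$ and $x_{n-1}$ lies within $2\Delta_n$ of $x^*$. Hence $A_n\in\mathcal V(x^*,2\Delta_n)$, and (9) gives $\|(A_n^TA_n)^{-1}\|\le C/m$.

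By stationarity, $V^TR(x^*)=0$ for some $V=(R^t)'(x^*)$ with $t$ admissible. Therefore

$$x_{n+1}-x^*=(A_n^TA_n)^{-1}\big[A_n^T(A_n-\bar V)(x_n-x^*)-(A_n-V)^TR(x^*)\big].$$

The rows of $A_n$ are bounded, so (6) and (7) bound the first term in brackets by $Cm\Delta_n^2$. The second is bounded by (10). This gives (11), with $C_2$ independent of small $r$.

Take $4C_2r\le1$, and put $\psi(\delta)=C_2\max\{\delta^2,\sqrt{\ell\delta}\}$. This increasing function maps $[C_2^2\ell,2r]$ into itself, with $\psi(\delta)\le\delta$. For $\delta$ in that interval, $\Delta_n\le\delta$ implies $\Delta_{n+1}\le\delta$ and $\Delta_{n+2}\le\psi(\delta)$. Thus all iterates are defined.

Let $n_0=\lceil\log_2\log_2m\rceil$. While $\delta\ge\ell^{1/3}$, applying $\psi$ squares the quantity $C_2\delta\le1/2$. So at most $n_0$ applications bring $\delta$ below $\ell^{1/3}$. From then on, applying $\psi$ takes the square root of $\delta/(C_2^2\ell)\le m$. After $n_0$ further applications this ratio is at most $2$. □

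**Corollary 1.** *Suppose in addition that all $\varphi_j$ are affine in $x$. Given a point of $\Omega$ and the coefficients of the $\varphi_{ij}$, a minimizer of $f$ over $\overline\Omega$ can be computed exactly in $O(m\log\log m)$ arithmetic operations, with probability $1-O(m^{-p-1})$.*

**Proof.** Make $4n_0$ steps of (2), each of cost $O(m)$. The cube of half-side $(\log m)^2/m$ about the last iterate lies in $\Omega$ and contains $x^*$ in its interior. By (7), only $O(\log^2m)$ kink hyperplanes meet it. Sum the squared residuals of all other observations into one quadratic.

For each face of the arrangement of these hyperplanes, minimize the corresponding quadratic piece of $f$ over the affine hull of the face. Keep the minimizer if it is unique and lies in the cube. By Lemma 2(c), $x^*$ is among these candidates. Listing and comparing them costs a fixed power of $\log m$. □

**Remark 1.** Let $X\supset\overline\Omega$ be compact, and suppose that $\mathbb E(g(x,a_1)-g(x^\circ,a_1))^2>0$ on $X\setminus\{x^\circ\}$. By the uniform law of large numbers, with probability tending to one, $x^*$ minimizes $f$ over $X$, and the best point of a sufficiently fine fixed grid lies in $\Omega$. Corollary 1 then gives the global solution on $X$.

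## 3. Analysis of the Local Minimizers

We begin with two auxiliary lemmas. The first is the standard consequence of Sard's theorem and the coarea formula [20], applied to the two projections of the manifold $\{\Phi=0\}$.

**Lemma 3.** *Let $\Phi(z,\omega)\in\mathbb R^n$ be smooth on an open subset of $\mathbb R^n\times\mathbb R^N$, with $\partial_\omega\Phi$ of rank $n$. For almost every $\omega$, all zeros of $\Phi(\cdot,\omega)$ are nondegenerate. For every Borel function $h\ge0$,*

$$\int\sum_{z:\Phi(z,\omega)=0}h(z,\omega)\,d\omega=\int dz\int h\,|\det\partial_z\Phi|\,\delta_0(\Phi(z,\omega))\,d\omega .$$

**Lemma 4.** *Let $V$ be $n\times p$ matrices with uniformly bounded rows and $V^TV/n\to H$. The density of $n^{-1/2}V^T\varepsilon$, defined by integration over fibers, converges uniformly to the density of $N(0,\sigma^2H)$.*

**Proof.** After the removal of any $cn$ rows, the Gram matrix is still at least $nH/2$. By the Cauchy–Binet formula, we can therefore successively select a number of order $n$ of disjoint $p$-tuples of rows with determinants bounded away from zero.

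The characteristic function $\chi$ of $\varepsilon_1$ lies in $L^2$ and satisfies $|\chi(s)|\le e^{-c\min(s^2,1)}$. For each tuple, $\prod|\chi(V_i\theta)|$ is thus at most $e^{-c\min(\|\theta\|^2,1)}$ and has bounded $L^2$ norm.

It follows that the characteristic function of the normalized sum is at most $e^{-c\|\theta\|^2}$ for $\|\theta\|\le\sqrt n$. Its absolute integral over $\|\theta\|>\sqrt n$ is $O(n^{p/2}e^{-cn})$, by the Cauchy–Schwarz inequality applied to two tuples.

The fiber integral is continuous, being the convolution of two bounded densities. The central limit theorem and Fourier inversion finish the proof. □

Let $\kappa_1\ge\dots\ge\kappa_p\ge0$ be the eigenvalues of $H^{-1}K$, and let $e_k$ be their $k$th elementary symmetric polynomial. Let $Z_k$ be the number of local minimizers of $f$ in $\Omega$ that lie on exactly $k$ kinks, and put $Z=\sum_kZ_k$.

**Theorem 2.** *Assume (A1)–(A3), and let $r$ be small. Then $\mathbb E[Z_k\mathbf 1_{\mathcal E_m}]\to e_k$ for each $k$, and*

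$$\lim_{m\to\infty}\mathbb E[Z\mathbf 1_{\mathcal E_m}]=\det(I+H^{-1}K). \tag{12}$$

*For large $m$ the variables $Z\mathbf 1_{\mathcal E_m}$ are uniformly integrable. The set of local minimizers in $\Omega$ has diameter $O_P(1/m)$. If all $\varphi_j$ are affine in $x$ and only strict local minimizers are counted, the factor $\mathbf 1_{\mathcal E_m}$ may be omitted.*

**Proof.** *Step 1: minimizers as zeros.* Fix a set $S$ of $k$ pairs $(i,j)$. Regard $x$ and $t_S=(t_{ij})_{(i,j)\in S}$ as unknowns, and put $t_{ij}=\operatorname{sign}\varphi_{ij}(x)$ outside $S$. Let $V=(R^t)'(x)$ and

$$\Phi=(\nabla f^t(x),\varphi_S(x)).$$

We consider $\Phi$ on the open set where $x\in\Omega$, $x$ lies on no kink outside $S$, $V$ has rank $p$, and $\partial_a\varphi_S$ has rank $k$. Since $\partial_y\nabla f^t=-V^T$ and $\varphi_S$ does not involve $y$, Lemma 3 applies with $\omega=(a,y)$. At a zero,

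$$\partial_{(x,t_S)}\Phi=\begin{pmatrix}\nabla^2f^t&B\operatorname{diag}(s_jR_i)\\B^T&0\end{pmatrix},\qquad B=(b_{ij}(x))_{(i,j)\in S}. \tag{13}$$

On $\mathcal E_m$, every stationary point whose set of kinks is $S$ gives such a zero, with $t_S\in[-1,1]^S$. Almost surely the zero is nondegenerate. Then the columns of $B$ are independent, $k\le p$, the $R_i$ in (13) are nonzero, and $t_S$ is unique. Almost surely $t_S\in(-1,1)^S$, because the boundary of the cube contributes nothing in Lemma 3.

With $t$ fixed, we have identically

$$f=f^t+\sum_i\big(R_i^t\vartheta_i+\tfrac12\vartheta_i^2\big),\qquad\vartheta_i=\sum_js_j(|\varphi_{ij}|-t_{ij}\varphi_{ij}). \tag{14}$$

Hence the directional derivative at the stationary point is

$$f'(x;u)=\sum_{S}s_jR_i\,(|b_{ij}^Tu|-t_{ij}b_{ij}^Tu). \tag{15}$$

Since the $b_{ij}$ are independent, a local minimizer must have $s_jR_i>0$ on $S$. Conversely, under this condition (14) gives $f\ge f^t$ near $x$, so $x$ is a strict local minimizer by Lemma 2(c).

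*Step 2: an integral formula.* Write $x=x^\circ+z/\sqrt m$. Only those designs contribute that occur in $\mathcal E_m$ for some noise vector, and only points with $\|x-x^\circ\|\le C\sqrt\ell$. For these, (9) turns $V^TR(x)=0$ into

$$m^{-1/2}V^T\varepsilon=z',\qquad z'=(H+o(1))z,$$

where $z'$ does not depend on the noise. Define

$$Q(d\varepsilon)=\det H\;\delta_0(m^{-1/2}V^T\varepsilon-z')\prod_iq(\varepsilon_i)\,d\varepsilon,$$

and put $Q=0$ for all other designs and points. For the contributing ones, $Q$ has three properties, uniformly in the design.

- **(Q1)** If $h\ge0$ depends on the noise of one half-sample, then $\int h\,dQ\le C\,\mathbb Eh$. This follows by integrating out the other half and using Lemma 4.
- **(Q2)** The mass of $Q$ is at most $Ce^{-c\|z\|}$. Indeed, one half of the sum $m^{-1/2}V^T\varepsilon$ has norm at least $\|z'\|/2$, so (Q1) and Chernoff's bound apply.
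- **(Q3)** Let $\gamma$ be the density of $N(0,\sigma^2H^{-1})$, and fix $z$. On any bounded number of coordinates, the marginal of $Q/\gamma(z)$ differs from the law of independent noise by $o(1)$ in total variation. This follows from Lemma 4 applied to the remaining rows.

Let $\Psi\in[0,1]$ be a function of a point and the sample. Sum it over the local minimizers whose set of kinks is $S$, and multiply by $\mathbf 1_{\mathcal E_m}$. By Lemma 3, (13) and Lemma 2(c), the expectation of the result is

$$m^{-k}\int dz\int_{(-1,1)^S}dt_S\int\delta_0(\varphi_S(x))\prod_iw(a_i)\,da\int\mathbf 1_{\mathcal E_m}\Psi\prod_S(s_jR_i)^+\big[\det(B^TH^{-1}B)+o(1)\big]\,dQ, \tag{16}$$

with a uniform $o(1)$.

By (Q1), the product over $S$ is bounded in $L^2(Q)$. By (Q2), the innermost integral is therefore at most $Ce^{-c\|z\|}$. This justifies dominated convergence in $z$ below. It also shows that (16) is $O(m^{-k})$, so the $O(m^{k-1})$ sets $S$ that use an observation twice are negligible.

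Now let $S$ involve $k$ distinct observations, which we call *planted*. Fix $z$, $t_S$ and the planted design points. Let $\mathbb P_m$ be the measure obtained by drawing the other design points from $w$ and the noise from $Q/\gamma(z)$. Its mass is $1+o(1)$. By (Q1), applied to each half, $\mathbb P_m(\mathcal E_m^c)\to0$. These estimates are uniform in the choice of the planted observations and their design points.

*Step 3: the mean.* Let $\beta$ be the sum over $j$ of the images of $\mu_j(da)\,q(e)\,de$ under the maps

$$(a,e)\mapsto(b,\xi)=(\nabla_x\varphi_j(x^\circ,a),-s_je).$$

Put $\nu(db,d\xi,dt)=\xi^+\beta(db,d\xi)\,dt$, with $t\in(-1,1)$. The noise is centered, so $2\mathbb E(\pm\varepsilon_1)^+=\mathbb E|\varepsilon_1|$. Hence $\int bb^Td\nu=K$.

Take $\Psi=1$ in (16), and sum over the $\binom mk$ choices of observations and over the indices $j$. By (5), (Q3) and $R_i(x)=-\varepsilon_i+o(1)$,

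$$\mathbb E[Z_k\mathbf 1_{\mathcal E_m}]\to\frac1{k!}\int\det(B^TH^{-1}B)\,d\nu^{\otimes k}=e_k, \tag{17}$$

where now $B=(b_1,\dots,b_k)$. The last equality is the integral form of the Cauchy–Binet formula, applied to the principal minors of $H^{-1/2}KH^{-1/2}$. Summing over $k\le p$ gives (12).

*Step 4: localization.* Let $\rho_0$ be a large power of two. Let $\mathcal T$ be the event that $|T(x,\rho_0/m)|\le C\rho_0$ and

$$\|(V'-V)^TR(x)\|\le C\rho^{3/4}\quad\text{for all }\rho_0\le\rho\le\log^2m\text{ and }V'\in\mathcal V(x,\rho/m).$$

We claim that $\limsup_m\mathbb P_m(\mathcal T^c)\to0$ as $\rho_0\to\infty$. Apply Lemma 1 to the unplanted observations of each half, with $\lambda=\sqrt\rho$ and with $\rho\ge\rho_0$ running over powers of two. Then use (Q1). Each planted row adds only $O(|\varepsilon_i|)$, and replacing $-\varepsilon$ by $R(x)$ adds $O(\sqrt\ell\log^2m)$ on $\mathcal E_m$. This proves the claim.

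On $\mathcal E_m\cap\mathcal T$, let $x'=x+u/m$ with $\rho_0\le\|u\|\le\log^2m$. Let $t'$ be admissible at $x'$, and put $V'=(R^{t'})'(x')$. For large $\rho_0$,

$$\begin{aligned}\nabla f^{t'}(x')&=V'^T\bar Vu/m+(V'-V)^TR(x)=(H+o(1))u+O(\|u\|^{3/4})\ne0,\\ m(f(x')-f(x))&=\|\bar Vu\|^2/(2m)+u^T(\bar V-V)^TR(x)>0.\end{aligned} \tag{18}$$

With Lemma 2(b), this places all stationary points of $\overline\Omega$ within $\rho_0/m$ of $x$.

Two distinct stationary points cannot have the same array $(\operatorname{sign}\varphi_{ij})_{j\ge1}$. If they did, the strict convexity in Lemma 2(c) would give each a smaller value of $f$ than the other. Hence $Z\le3^{CJ\rho_0}$ on $\mathcal E_m\cap\mathcal T$.

Now let $\Psi$ indicate that $Z>3^{CJ\rho_0}$ or that the diameter of the set of local minimizers exceeds $2\rho_0/m$. By (16) and the $L^2$ bound on the weight, $\limsup_m\mathbb E[Z\Psi\mathbf 1_{\mathcal E_m}]\to0$ as $\rho_0\to\infty$. This proves uniform integrability and the diameter bound.

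In the affine case, $f$ is a convex quadratic on each of the $O(m^p)$ faces of a hyperplane arrangement. Each face contains at most one strict local minimizer, so $\mathcal E_m^c$ contributes $O(1/m)$ to the mean. □

In particular, if $K\ne0$, the probability of having several local minimizers stays bounded away from zero. We next determine which of them is the solution.

**Definition 3.** Take a Poisson process of points $(\tau,b,\xi)$, $\tau\in\mathbb R$, with intensity $d\tau\,\beta(db,d\xi)$. Define the locally finite sum

$$\Lambda_0(u)=\tfrac12u^THu+\sum\xi\,\big[|\tau+b^Tu|-\operatorname{sign}(\tau)(\tau+b^Tu)\big].$$

Given $(b_l,\xi_l,t_l)_{l\le k}$, put

$$\Lambda_k(u)=\Lambda_0(u)+\sum_{l=1}^k\xi_l(|b_l^Tu|-t_lb_l^Tu),$$

and define

$$\pi_k=\frac1{k!}\int\det(B^TH^{-1}B)\;\mathbb P(\Lambda_k\ge0\text{ on }\mathbb R^p)\,d\nu^{\otimes k}. \tag{19}$$

**Theorem 3.** *Assume (A1)–(A3), and let $r$ be small. With probability tending to one, $x^*$ is unique. The probability that it lies on exactly $k$ kinks tends to $\pi_k$, and $\sum_{k\le p}\pi_k=1$. Moreover,*

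$$0<\pi_0\le\frac1{\det(I+H^{-1}K)},\qquad\pi_0e_k\le\pi_k\le e_k,\qquad(k+1)\pi_{k+1}\ge(\kappa_{k+1}+\dots+\kappa_p)\pi_k. \tag{20}$$

**Proof.** We work under the measure $\mathbb P_m$ of Step 2. Let the planted design points converge to points at which exactly one $\varphi_j(x^\circ,\cdot)$, $j\ge1$, vanishes. By (A1), $\mu_j$-almost every point has this property. By (5), limits along such sequences may then be inserted in (16). Only positive values of the planted $s_jR_i$ carry weight.

Put $\tau_{ij}=m\varphi_{ij}(x)$ and $Y_m(u)=m(f(x+u/m)-f(x))$. By (14), (7) and Lemma 2(c), on $\mathcal E_m$ and uniformly for $\|u\|\le\rho_0$,

$$Y_m(u)=\tfrac12u^THu+\sum_{i,j}s_jR_i(x)\big[|\tau_{ij}+b_{ij}^Tu|-t_{ij}(\tau_{ij}+b_{ij}^Tu)\big]+o(1).$$

Only pairs with $|\tau_{ij}|\le L\rho_0$ contribute. The planted pairs have $\tau_{ij}=0$.

An unplanted observation supplies one such pair with probability $O(1/m)$, and two with probability $O(m^{-2})$. By (5), the Poisson limit theorem and (Q3), the unplanted triples $(\tau_{ij},b_{ij},s_jR_i)$ converge to the process of Definition 3. Thus $Y_m\to\Lambda_k$ in law, uniformly on bounded sets and jointly with the planted marks.

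We must exclude ties. Fix $0<\eta<\rho_0$, and multiply the finitely many Poisson marks $\xi$ with $|\tau|\le L\rho_0$ by a common factor $\alpha>0$. On $\eta\le\|u\|\le\rho_0$, the function $\Lambda_k$ becomes a positive function plus $\alpha$ times a fixed function. Its minimum there vanishes for at most one $\alpha$. Given the other coordinates, the marks have a joint density, so this minimum is almost surely nonzero.

Except with probability $O(\eta)+o(1)$, the ball $\|u\|\le\eta$ meets only planted kinks, and the planted residuals keep their signs on it. Then $Y_m$ is positive there for $u\ne0$, by (14). The same holds for $\Lambda_k$, except with probability $O(\eta)$.

Let $m\to\infty$, then $\eta\to0$, and then $\rho_0\to\infty$, using Step 4. The events "$x$ minimizes $f$ over $\overline\Omega$" and "$x$ is the only such minimizer" both pass to $\{\Lambda_k\ge0\}$. Taking their indicators as $\Psi$ in (16) and summing over $|S|=k$ gives the limit $\pi_k$ in both cases. So the expected number of tied minimizers on $\mathcal E_m$ tends to zero. A minimizer always exists, which proves the limit law and $\sum\pi_k=1$.

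We turn to (20). Every planted term is nonnegative, so the probability in (19) lies between $\pi_0$ and $1$. By (17), $\pi_0e_k\le\pi_k\le e_k$. Summing the left inequality over $k$ gives $\pi_0\det(I+H^{-1}K)\le1$.

Adding a further planted term does not decrease the probability in (19). It multiplies the determinant by $\|PH^{-1/2}b_{k+1}\|^2$, where $P$ projects onto the orthogonal complement of $H^{-1/2}b_1,\dots,H^{-1/2}b_k$. The $\nu$-integral of this factor is

$$\operatorname{tr}(PH^{-1/2}KH^{-1/2})\ge\kappa_{k+1}+\dots+\kappa_p.$$

This proves the last inequality in (20).

Finally, pass to the limit in (18) with $k=0$ and $z=0$, first on bounded annuli. For large $\rho_0$, the event that $\Lambda_0\ge0$ on $\|u\|\ge\rho_0$ has probability at least $1/2$. This event is increasing in each mark.

Given everything else, the finitely many marks with $|\tau|\le L\rho_0$ are independent, and they are all positive with positive probability. Conditioning them to be positive makes them stochastically larger and forces $\Lambda_0\ge0$ on $\|u\|\le\rho_0$. Hence $\pi_0>0$. □

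**Corollary 2.** *Under the assumptions of Theorem 3, each of the following events has limiting probability $\pi_0$:*

*(a) $G$ is differentiable at $x^*$;*

*(b) the Gauss–Newton method, with Jacobians $(R^t)'$ for admissible arrays $t$ with entries $\pm1$, converges locally to $x^*$.*

**Proof.** We work on $\mathcal E_m$. If $x^*$ lies on no kink, then $G$ is smooth near $x^*$. The Gauss–Newton map has derivative $I-(V^TV)^{-1}\nabla^2f=O(\sqrt\ell)$ there, so both events occur.

If $x^*$ lies on a kink, then (15) is not linear in $u$, so (a) fails. As $x\to x^*$, the gradients used by the method approach the finite set of vectors $\sum_S(\pm1-t_{ij})s_jR_ib_{ij}$. None of them is zero, by Step 1. The steps therefore cannot tend to zero, and (b) fails. □

**Remark 2.** The bound on $\pi_0$ is sharp to first order for small noise. Indeed, (20) also gives $\pi_0\ge2-\det(I+H^{-1}K)$, so $\pi_0=1-\operatorname{tr}(H^{-1}K)+O(\|K\|^2)$.

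## 4. Numerical Examples

Both examples have Gaussian noise, so that $\mathbb E|\varepsilon_1|=\sigma\sqrt{2/\pi}$. The numbers are evaluations of the formulas above, not simulations.

**Example 1.** Consider the broken line $g(x,a)=x_1+x_2a+|x_3a+x_4|$, with $a$ uniform on $[-1,1]$. Let the true break be at $0$, with change of slope $D=2x_3^\circ>0$.

The gradient at $x^\circ$ is $(1,a,|a|,\operatorname{sign}a)$, which gives $(H^{-1})_{44}=4$. The only nonzero entry of $K$ is $K_{44}=\mathbb E|\varepsilon_1|/D$. So the only nonzero eigenvalue of $H^{-1}K$ is

$$\kappa=4\sqrt{2/\pi}\;\sigma/D.$$

The mean number of strict local minimizers in $\Omega$ tends to $1+\kappa$. The fitted break point coincides with a design point with limiting probability $\pi_1\ge\kappa/(1+\kappa)$.

**Table 1.** Limits for Example 1.

| $\sigma/D$ | 0.05 | 0.1 | 0.25 | 0.5 | 1 |
|---|---|---|---|---|---|
| Mean number of local minimizers | 1.160 | 1.319 | 1.798 | 2.596 | 4.192 |
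| Lower bound for $\pi_1$ | 0.137 | 0.241 | 0.443 | 0.614 | 0.761 |

**Example 2.** Consider one ReLU unit, $g(x,a)=\max\{a^Tx,0\}$, so that $\varphi_0=\varphi_1=a^Tx/2$. Let $p\ge2$ and $\|x^\circ\|=1$. Let $a$ be uniform in the ball of radius $\sqrt{p+2}$, so that its covariance is the identity.

Here $H=I/2$. Integration over the section $a^Tx^\circ=0$ gives

$$H^{-1}K=\kappa\,(I-x^\circ x^{\circ T}),\qquad\kappa=\frac\sigma\pi\,\frac{\sqrt{p/2+1}\;\Gamma(p/2+1)}{\Gamma(p/2+3/2)}\ge\frac\sigma\pi.$$

The inequality follows from the log-convexity of $\Gamma$.

The mean number of strict local minimizers in $\Omega$ tends to $(1+\kappa)^{p-1}$. The Gauss–Newton method converges locally to $x^*$ with limiting probability at most $(1+\sigma/\pi)^{1-p}$.

By (20), the ratio of $\pi_k$ to the binomial probabilities with parameters $p-1$ and $\kappa/(1+\kappa)$ is nondecreasing in $k$. The limiting number of kinks through $x^*$ therefore stochastically dominates this binomial law. At a fixed noise level, it is typically of order $p$.

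## 5. Conclusions

For the model (3) under (A1)–(A3), the matrix $H^{-1}K$ determines the limiting mean number of local minimizers near the true parameter. It also bounds the probability that the solution is a point of differentiability. When $K\neq0$, more data do not restore the differentiability on which the classical analysis rests. The Gauss–Newton–Secant method still locates the solution to within $O(\log m/m)$, far below the statistical error, and for piecewise affine models this leads to its exact computation in nearly linear time.

All limits are taken with $p$ fixed, and the constants depend on $p$. We have not treated growing dimension, misspecified models, or the nested kinks of deeper networks. The typical number of local minimizers for large $p$, as opposed to their mean number, also remains open.
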